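# When does a leaky integrator predict like Bayes? Sharp error bounds and a condensation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamic Belief Model (DBM) is a standard Bayesian account of how people predict categorical events in a changing environment. Ryali, Reddy and Yu showed that a leaky integrator with a constant bias, EXP, reproduces DBM's predictions up to $O(\alpha^2)$ as the stability parameter $\alpha$ tends to zero with the prior fixed. Values of $\alpha$ fitted to behavior are not small, however. Here, we determine the worst-case error of EXP, up to absolute constants, for every $\alpha\in(0,1)$ and every prior $\mathrm{Beta}(a,b)$ with $1\le a\le b$. With $n=a+b$, it is of order

$$\frac{\alpha^2}{an}\Big(\frac{b-a}{n}+\alpha\Big)+\Big(\alpha-\frac{a}{n-1}\Big)_+ .$$

The lower bound holds for every linear filter, so no retuning or mixture of leaky integrators improves on EXP by more than a constant factor. The second term marks a threshold that appears at no finite order of an expansion in $\alpha$. We extend the result to $m$-ary data, with constants independent of $m$. The proof shows that a constant run of the least likely outcome maximizes the inferred time since the last change, which reduces arbitrary data to Kingman's model of selection and mutation.

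## Introduction

How much computation does it take to predict well in a changing world? In the Dynamic Belief Model (DBM) of Yu and Cohen [1], outcome probabilities are occasionally redrawn without warning. Exact inference averages over all possible times of the last change [2, 3], and cheaper rules with adaptive or multiple learning rates have been proposed in its place [4, 5]. Yu and Cohen observed that a single exponential filter (EXP) already comes close to DBM.

The closest earlier result is Theorem 1 of Ryali, Reddy and Yu [6]. They wrote DBM as a delta rule with an adaptive learning rate, and expanded that rate in the probability $\alpha$ of no change. Freezing the rate gives EXP, with error $O(\alpha^2)$ on arbitrary binary sequences, or $O(\alpha^3)$ for a symmetric prior. We know of no stronger guarantee for this approximation. Other comparisons of simplified and Bayesian filters concern finitely many hidden states and measure predictive performance on average [7, 8].

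The expansion leaves three questions open. Its remainder is not quantified, so it gives no bound at the values $\alpha\approx0.7$–$0.8$ that [6] reports for human subjects. It does not say how the remainder depends on the prior or on the number of outcomes. Nor does it say whether another linear filter could do much better. In this work, we answer all three up to absolute constants, for all Beta and Dirichlet priors whose parameters are at least one.

We use two classical ingredients: Holley's comparison theorem [9, 10], and the condensation transition in Kingman's house-of-cards model [11, 12]. Kingman's recursion coincides with DBM on a constant sequence. Our main step is to show that this one sequence controls all the others.

Section 1 defines the models. Section 2 states and proves the main theorem, describes the breakdown of the approximation, and treats $m$-ary data. Section 3 applies the results to the flat priors used in behavioral modeling, and section 4 discusses implications and limitations.

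## 1 Learning Models

Until section 2.6, observations are binary. Throughout, $0<\alpha<1$ and $1\le a\le b$; the ordering of $a$ and $b$ only fixes the labels of the outcomes. We write

$$n=a+b,\quad p=\frac an,\quad q=1-p,\quad \delta=q-p,\quad \alpha_c=\frac a{n-1},\quad \kappa=(\alpha-\alpha_c)_+ .$$

Note that $1/n\le p\le1/2$ and $p<\alpha_c\le2p$. The notation $A\lesssim B$ means $A\le CB$ for an **absolute** constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

### 1.1 Dynamic Belief Model (DBM)

**Generative model.** Let $p_0=\mathrm{Beta}(a,b)$ and $\gamma_1\sim p_0$. Let $\omega_1,\omega_2,\dots$ be independent $\mathrm{Bernoulli}(\alpha)$ variables. If $\omega_t=1$ then $\gamma_{t+1}=\gamma_t$; otherwise $\gamma_{t+1}$ is a fresh draw from $p_0$. Given these variables, the observations $x_t\sim\mathrm{Bernoulli}(\gamma_t)$ are independent.

**Prediction.** The predictive probability and the learning rate are

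$$P_t=E[\gamma_t\mid x_{1:t-1}],\qquad G_t=\frac{\mathrm{var}(\gamma_t\mid x_{1:t-1})}{P_t(1-P_t)}=1-\frac{E[\gamma_t(1-\gamma_t)\mid x_{1:t-1}]}{P_t(1-P_t)}\in[0,1]. \tag{1}$$

As noted in [6], Bayes' rule gives

$$P_{t+1}=(1-\alpha)p+\alpha\big(P_t+G_t(x_t-P_t)\big). \tag{2}$$

In particular, $(1-\alpha)p\le P_t\le(1-\alpha)p+\alpha$.

**Run length.** Following [2, 3], let $R_t$ be the number of trailing ones in $(\omega_1,\dots,\omega_{t-1})$. Given $x_{1:t-1}$ and $R_t=r$, the variable $\gamma_t$ has a Beta law with parameter sum $n+r$ and mean

$$\theta_r=\frac{a+x_{t-r}+\dots+x_{t-1}}{n+r}.$$

We put $d_r=\theta_r-p$ and $U_r=r/(n+r)$, so that $|d_r|\le qU_r$.

### 1.2 Exponential Filtering (EXP)

EXP freezes the learning rate at its initial value $G=G_1=1/(n+1)$:

$$\hat P_1=p,\qquad \hat P_{t+1}=(1-\alpha)p+\alpha\big(\hat P_t+G(x_t-\hat P_t)\big). \tag{3}$$

Its worst-case error is $\mathcal E_{\rm EXP}=\sup_{t,x}|P_t-\hat P_t|$, where the supremum runs over all times and all binary sequences. Both predictions lie in the same interval of length $\alpha$, so $\mathcal E_{\rm EXP}\le\alpha$.

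### 1.3 General Linear Filters (LIN)

A linear filter is any predictor $L_t=k_{t,0}+\sum_{1\le s<t}k_{t,s}x_s$ whose coefficients do not depend on the data. They may depend arbitrarily on $t,s,\alpha,a,b$. This class contains freely fitted EXP, delta rules with any prescribed schedule of learning rates, the Fixed Belief Model, and all fixed linear combinations of these. We set

$$\mathcal E_{\rm LIN}=\inf_L\sup_{t,x}|P_t-L_t|\le\mathcal E_{\rm EXP}.$$

## 2 Distance Between the Models

We first state the main theorem. We then bound the run-length posterior uniformly over the data, and use this to prove the upper bounds. Matching lower bounds follow from a few explicit sequences.

### 2.1 The Cost of a Constant Learning Rate

Two effects move $G_t$ away from $G$. Short runs perturb it slightly, and this is the effect computed in [6]. A long run can also convince DBM that $\gamma_t$ lies far in the tail of the prior. The theorem shows that these two effects account for the whole error.

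**Theorem 1.** *For all $0<\alpha<1$ and $1\le a\le b$,*

$$\mathcal E_{\rm LIN}\;\asymp\;\mathcal E_{\rm EXP}\;\asymp\;\alpha\sup_{t,x}|G_t-G|\;\asymp\;\Phi:=\frac{\alpha^2(\delta+\alpha)}{an}+(\alpha-\alpha_c)_+ . \tag{4}$$

*Moreover, for every $t\ge2$ and every sequence,*

$$\left|G_t-G-\alpha\,\frac{(b^2-a^2)(nx_{t-1}-a)}{ab(n+1)^2(n+2)}\right|\;\lesssim\;\Psi:=\frac{\alpha^2}{an}+\frac{(\alpha-\alpha_c)_+}{\alpha}. \tag{5}$$

The first-order term in (5) is the one found in [6]. Fixing the prior and letting $\alpha\to0$ recovers both assertions of their theorem, and shows that their exponents cannot be improved. The proof occupies sections 2.2–2.4.

### 2.2 The Constant Sequence Is Extremal

Let $R_t^*$ have the posterior law of $R_t$ when $x_1=\dots=x_{t-1}=1$. Write $(c)_r=c(c+1)\cdots(c+r-1)$ and $\mu_r=E_{p_0}[\gamma^r]=(a)_r/(n)_r$.

We use Holley's theorem in the following form [9; 10, Theorem 4.8]. *Let $\nu,\nu'$ be strictly positive probability measures on $\{0,1\}^N$. Suppose that $\nu(\omega_s=1\mid\xi)\le\nu'(\omega_s=1\mid\xi')$ for every $s$ and all configurations $\xi\le\xi'$ of the other coordinates. Then $\nu(f)\le\nu'(f)$ for every nondecreasing function $f$.*

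**Lemma 1.** *For any $x_{1:t-1}$, the posterior law of $R_t$ is stochastically dominated by that of $R_t^*$. Also, $R_t^*$ is stochastically nondecreasing in $t$.*

*Proof.* For a word $y$ of length $r$ with $k$ ones, let $M(y)=(a)_k(b)_{r-k}/(n)_r$ be its probability in the absence of changes. We claim that words $y,y'$ of lengths $r,r'$ satisfy

$$\frac{M(yy')}{M(y)M(y')}\le\frac{\mu_{r+r'}}{\mu_r\mu_{r'}}, \tag{6}$$

with equality when both consist of ones. By the Chu–Vandermonde identity,

$$F_c(k,k'):=\frac{(c)_{k+k'}}{(c)_k(c)_{k'}}=\sum_{j\ge0}\binom kj\binom{k'}j\frac{j!}{(c)_j},$$

so $F_c$ is nonincreasing in $c$. Put $c_j=j!/(a)_j=\prod_{0\le i<j}\frac{1+i}{a+i}$. Since $a\ge1$, the factors are nondecreasing in $i$, and hence $c_ic_j\le c_{i+j}$. Therefore

$$F_a(k,k')F_a(l,l')\le\sum_h c_h\sum_{i+j=h}\binom ki\binom lj\binom{k'}i\binom{l'}j\le\sum_hc_h\binom{k+l}h\binom{k'+l'}h=F_a(k+l,k'+l'). \tag{7}$$

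If $y,y'$ contain $k,k'$ ones, the left side of (6) is $F_a(k,k')F_b(r-k,r'-k')/F_n(r,r')$. Using $F_b\le F_a$ and (7), it is at most $F_a(r,r')/F_n(r,r')$, which is the right side.

The right side of (6) is nondecreasing in $r$, because $\mu_{r+r'}/\mu_r=\prod_{0\le j<r'}\frac{a+r+j}{n+r+j}$. By symmetry it is also nondecreasing in $r'$.

Now consider the posterior of $(\omega_1,\dots,\omega_{t-1})$. Its zeros cut the data into blocks, and the likelihood is the product of $M$ over these blocks. For $s\le t-2$, the conditional odds of $\omega_s=1$ given the other coordinates are thus

$$\frac{\alpha}{1-\alpha}\cdot\frac{M(yy')}{M(y)M(y')},$$

where $y,y'$ are the two blocks that $\omega_s=1$ would join. For $s=t-1$, the odds are $\alpha/(1-\alpha)$. Replacing the data by ones can only raise these odds, by (6). Raising the other coordinates then lengthens the blocks, which again can only raise the odds. Holley's theorem applies, and $R_t$ is a nondecreasing function of $\omega$. This proves the first assertion.

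For the second, take $t$ observed ones and condition on $\omega_1$. If $\omega_1=0$, then $(\omega_2,\dots,\omega_t)$ has the posterior law corresponding to $t-1$ observed ones. If $\omega_1=1$, the first block is longer by one, so its law dominates that posterior by Holley's theorem. Finally, $R_{t+1}$ is at least the number of trailing ones in $(\omega_2,\dots,\omega_t)$. □

On the constant sequence, DBM is Kingman's model with fitness $\gamma$ and mutation probability $1-\alpha$. The next lemma is Kingman's limit theorem [11] expressed in run lengths. We include a short proof for our initial condition.

**Lemma 2.** *On the sequence of ones, $P_t$ increases to a limit $\lambda\ge\max(p,\alpha)$. The variables $R_t^*$ increase stochastically to a variable $R^*$ on $\{0,1,\dots,\infty\}$ with masses*

$$w_r=(1-\alpha)(\alpha/\lambda)^r\mu_r\quad(r<\infty). \tag{8}$$

*If $\alpha\le\alpha_c$, the mass $w_\infty$ at infinity is zero. If $\alpha>\alpha_c$, then $\lambda=\alpha$ and $w_\infty=\kappa/(1-\alpha_c)$.*

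*Proof.* On this sequence, $P_t=E[(a+R_t^*)/(n+R_t^*)]$. Lemma 1 gives both monotone limits, and $\lambda\ge P_1=p$. For $r\le t-2$, Bayes' rule gives

$$\Pr(R_t^*=r)=\frac{(1-\alpha)\alpha^r\mu_r}{P_{t-r}\cdots P_{t-1}},$$

which tends to (8). Since $\sum_{r<\infty}w_r\le1$ and $\mu_r^{1/r}\to1$, we have $\lambda\ge\alpha$.

Next, $(a+r)/(n+r)=\mu_{r+1}/\mu_r$ tends to $1$ as $r\to\infty$, so

$$\lambda=\sum_{r<\infty}w_r\frac{\mu_{r+1}}{\mu_r}+w_\infty=\frac\lambda\alpha(\alpha-w_\infty)+w_\infty .$$

Thus $w_\infty(\lambda-\alpha)=0$. Also $\sum_r\mu_r=E_{p_0}[(1-\gamma)^{-1}]=1/(1-\alpha_c)$, read as $\infty$ when $b=1$.

If $\alpha>\alpha_c$, then $\sum_{r<\infty}w_r\le(1-\alpha)/(1-\alpha_c)<1$. This forces $\lambda=\alpha$ and gives the stated $w_\infty$. If $\alpha\le\alpha_c$, then $w_\infty>0$ would give $\lambda=\alpha$ and $\sum_{r<\infty}w_r\ge1$, a contradiction. □

**Lemma 3.** *Let $\sigma=\alpha^2/n^2+\kappa$. For any time and any data, the posterior of $R=R_t$ satisfies*

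$$S:=E\big[U_R^2\,\mathbf 1_{R\ge2}\big]\lesssim\sigma,\qquad (E\,U_R)^2\lesssim\sigma .$$

*Proof.* The function $U_r^2\mathbf 1_{r\ge2}$ is nondecreasing. By Lemmas 1 and 2, we may bound $S$ by replacing $R$ with $R^*$, where $U_\infty=1$.

If $n<8$, we use $p\le\lambda\le(1-\alpha)p+\alpha$ to get

$$S\le1-w_0-w_1=\alpha\,\frac{\lambda-(1-\alpha)p}{\lambda}\le\frac{\alpha^2}{p}\le8\alpha^2\lesssim\frac{\alpha^2}{n^2}.$$

If $n\ge8$, then $b-3\ge n/8$ and $\alpha_c\le4/7$. For $2\le r<\infty$, we have $w_r\le(\alpha/p)^2\mu_r$ and $U_r^2\le4\binom r2/n^2$. Furthermore,

$$\sum_{r\ge2}\binom r2\mu_r=E_{p_0}\Big[\frac{\gamma^2}{(1-\gamma)^3}\Big]=\frac{a(a+1)(n-1)}{(b-1)(b-2)(b-3)}\lesssim p^2 .$$

Together with $w_\infty\le7\kappa/3$, this gives $S\lesssim\sigma$.

Finally, $\Pr(R=1)\le\alpha$, so $E\,U_R\le\alpha/n+\sqrt S$. □

### 2.3 Accuracy of EXP

*Proof of Theorem 1, upper bounds.* Fix $t\ge2$, and condition all expectations on $x_{1:t-1}$. Conditioning further on $R=R_t$ gives

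$$\mathrm{var}(\gamma_t)=E\Big[\frac{\theta_R(1-\theta_R)}{n+R+1}\Big]+\mathrm{var}(\theta_R),\qquad P_t(1-P_t)=E[\theta_R(1-\theta_R)]+\mathrm{var}(\theta_R).$$

Consequently,

$$D_t:=(G_t-G)P_t(1-P_t)=(1-G)\,\mathrm{var}(\theta_R)-E\Big[\frac{R\,\theta_R(1-\theta_R)}{(n+1)(n+R+1)}\Big]. \tag{9}$$

Equivalently,

$$D_t=E\varphi_R-(1-G)(E\,d_R)^2,\qquad \varphi_r=(1-G)d_r^2-\frac{r\,\theta_r(1-\theta_r)}{(n+1)(n+r+1)} . \tag{10}$$

Since $U_r\ge1/(n+1)$ for $r\ge1$, we have $r/((n+1)(n+r+1))\le U_r^2$. Thus $\varphi_r$ is a difference of two numbers in $[0,U_r^2]$, and $|\varphi_r|\le U_r^2$. Direct substitution gives

$$\varphi_0=0,\qquad \varphi_1=\frac{(b-a)(x_{t-1}-p)}{(n+1)^2(n+2)},\qquad|\varphi_1|\le\frac\delta{n^2}\le U_2^2 .$$

The first-order term in (5) equals $\alpha\varphi_1/(pq)$, and its absolute value is at most $2\alpha\delta/(an)\le1$.

The variable $\omega_{t-1}$ is independent of $x_{1:t-1}$, so $\Pr(R=1)=\alpha-\Pr(R\ge2)$. Lemma 3 now gives

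$$|D_t-\alpha\varphi_1|\le2S+(E\,U_R)^2\lesssim\sigma,\qquad|P_t-p|\le E\,U_R\lesssim\sqrt\sigma . \tag{11}$$

*Case 1: $\alpha\le\min(3/4,4p)$.* Here $P_t(1-P_t)\ge p/8$. Also $|P_t(1-P_t)-pq|\le|P_t-p|$. By (11),

$$\Big|G_t-G-\frac{\alpha\varphi_1}{pq}\Big|\lesssim\frac\sigma p+\frac{\alpha\sqrt\sigma}{n^2p^2}\le\frac{2\sigma}p\lesssim\Psi,$$

where we used $\alpha/n\le\sqrt\sigma$, $np\ge1$ and $1/p\le4/\alpha$. This proves (5). Since $\Phi/\alpha=\alpha\delta/(an)+\Psi$, it also proves $\alpha|G_t-G|\lesssim\Phi$.

Subtracting (3) from (2) gives

$$P_{t+1}-\hat P_{t+1}=\alpha(1-G)(P_t-\hat P_t)+\alpha(G_t-G)(x_t-P_t). \tag{12}$$

Because $P_1=\hat P_1$ and $\alpha\le3/4$, it follows that $\mathcal E_{\rm EXP}\le4\alpha\sup|G_t-G|\lesssim\Phi$.

*Case 2: $\alpha>\min(3/4,4p)$.* At least one of the following holds.

- $\alpha>4p\ge2\alpha_c$, in which case $\kappa/\alpha\ge1/2$.
- $\alpha>3/4$ and $n\ge8$, in which case $\kappa\ge3/4-4/7$.
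- $\alpha>3/4$ and $n<8$, in which case $\alpha^2/(an)\ge9/512$.

Hence $\Psi\gtrsim1$ and $\Phi\gtrsim\alpha$. All the upper bounds then follow from $|G_t-G|\le1$ and $\mathcal E_{\rm EXP}\le\alpha$. □

### 2.4 Optimality of EXP Among Linear Filters

A linear filter gives the newest observation the same weight whatever came before it. To bound its error from below, it suffices to find two histories of equal length on which DBM uses different learning rates.

*Proof of Theorem 1, lower bounds.* Write $P[y]$ and $G[y]$ for $P_t$ and $G_t$ when $x_{1:t-1}=y$. Let $\Omega$ be the supremum of $|G[y]-G[y']|$ over words $y,y'$ of equal length.

By (2), $P[y1]-P[y0]=\alpha G[y]$. For a linear filter, the corresponding difference depends only on the length of $y$. Comparing the four words $y1,y0,y'1,y'0$ gives the first of the following inequalities, and the second is the triangle inequality:

$$\mathcal E_{\rm LIN}\ge\frac{\alpha\Omega}4,\qquad\sup_{t,x}|G_t-G|\ge\frac\Omega2 . \tag{13}$$

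It remains to prove $\alpha\Omega\gtrsim\Phi$.

We first describe what happens after a long run. Put $z=\alpha/\lambda\in[\alpha,1]$. By Lemma 2, the predictive law of $\gamma$ after $1^t$ converges weakly to the sum of the density $(1-\alpha)p_0(\gamma)/(1-z\gamma)$ and an atom of mass $w_\infty$ at $\gamma=1$. Observing a zero removes the atom. The limiting posterior then has density proportional to $\chi p_0$, where

$$\chi(\gamma)=\frac{1-\gamma}{1-z\gamma}.$$

Since $\chi$ is nonincreasing, this posterior has mean at most $p$. Thus $\lim_tP[1^t0]\le p$, while $\lim_tP[1^t1]=\lambda\ge\alpha$. It follows that $\alpha\lim_tG[1^t]\ge\alpha-p$. Comparing $1^{t+1}$ with $1^t0$ gives

$$\alpha\Omega\ge\alpha-p-\alpha\lim_tG[1^t0]. \tag{14}$$

*Case A: $\alpha>\alpha_c$.* Now $z=1$ and $\chi\equiv1$. In the limit, a single zero returns DBM exactly to its prior. Hence $G[1^t0]\to G$, and

$$\alpha\Omega\ge\frac{\alpha n}{n+1}-p=\frac n{n+1}\kappa+\frac a{n(n^2-1)} . \tag{15}$$

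On the other hand, $\alpha^2\le2\alpha_c^2+2\kappa^2\le8p^2+2\kappa$. Therefore $\Phi\le2\alpha^2/(an)+\kappa\le16a/n^3+3\kappa\lesssim\alpha\Omega$.

*Case B: $\alpha_0\le\alpha\le\alpha_c$, for an absolute constant $\alpha_0\in[3/4,1)$ that we now choose.* The inequality $\alpha_c\ge3/4$ forces $n\le3$. Thus $a,b\in[1,2]$, $p\in[1/3,1/2]$, and the density $p_0$ is at most $6$. Moreover,

$$0\le1-\chi(\gamma)\le\min\Big(1,\frac{1-\alpha}{1-\gamma}\Big).$$

As $\alpha\to1$, the total variation distance between $p_0$ and the law proportional to $\chi p_0$ therefore tends to zero, uniformly over these priors. By (1), $\lim_tG[1^t0]\le G+o(1)\le1/3+o(1)$, again uniformly. The right side of (14) is then at least $1/6-o(1)$. Fix $\alpha_0$ so that it is at least $1/12$. Since $\Phi\le1$ in this case, the claim follows.

*Case C: $\alpha\le\min(\alpha_0,\alpha_c)$.* Here $\kappa=0$ and $1-\alpha\gtrsim1$, and short words suffice. Put $u=\alpha/(n+1)$ and $v=\alpha/(n+2)$.

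After one observation $x$, the predictive law is $(1-\alpha)p_0+\alpha\,\mathrm{Beta}(a+x,b+1-x)$. Substituting in (1) gives

$$1-G[1]=\frac{1-G}{1-u}\cdot\frac{p+\delta v}{p+qu},\qquad1-G[0]=\frac{1-G}{1-u}\cdot\frac{q-\delta v}{q+pu}.$$

Since $p+qu\le2p$ and $q+pu\le1$,

$$G[1]-G[0]=\frac{n\,\delta\,\alpha(1-\alpha)}{(n+1)^2(n+2)(1-u)(p+qu)(q+pu)}\gtrsim\frac{\alpha\delta}{an}. \tag{16}$$

For nearly symmetric priors, we need two observations. Suppose first that $a=b$. Put $\vartheta=2\gamma-1$. Under $p_0$, its odd moments vanish, $E\vartheta^2=G$, and $E\vartheta^4=3G/(n+3)$. Let $\eta=1$ for $y=11$ and $\eta=-1$ for $y=01$. Relative to $p_0$, the predictive density after $y$ is

$$1-\alpha+\alpha\,\frac{(1+\eta\alpha\vartheta)(1+\vartheta)}{1+\eta u}.$$

By (1), $1-G[y]=(1-E\vartheta^2)/(1-(E\vartheta)^2)$, with moments taken under this predictive law. With $h=2u^2/(1+2G)$, this is

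$$1-G[y]=\frac{1-G}{1-\alpha u}\cdot\frac{(1+\eta u)(1+\eta u-\eta h)}{1+\alpha u+2\eta u}.$$

Subtracting, and using $u\le G\le1/3$, we obtain

$$G[11]-G[01]=\frac{4u^2(1-G)(1-\alpha)\big(1-u(1-2G)\big)}{(1+2G)(1-\alpha u)\big((1+\alpha u)^2-4u^2\big)}\gtrsim\frac{\alpha^2}{n^2}. \tag{17}$$

Now hold $n$ and $\alpha$ fixed and let $p$ vary in $[1/4,1/2]$. After either word,

$$\Pr(R=2)=\frac{\alpha^2\rho}{1-\alpha+\alpha\rho},\qquad\Pr(R=1)=\alpha-\Pr(R=2),$$

where $\rho=(n+1/p)/(n+1)$ for $11$ and $\rho=n/(n+1)$ for $01$. For $r=1,2$, the explicit functions $\Pr(R=r)/\alpha$, $nd_r$ and $n^2\varphi_r$ are bounded by absolute constants, and so are their derivatives in $p$. The same holds for $1/(P[y](1-P[y]))$, because $P[y]=p+E\,d_R$ and both factors in the denominator are at least $(1-\alpha_0)/4$.

By (9) and (10), it follows that $|\partial G[y]/\partial p|\lesssim\alpha/n^2$. Since $1/2-p=\delta/2$, (17) yields absolute constants $c,C>0$ such that

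$$\Omega\ge\frac{c\alpha^2-C\alpha\delta}{n^2}\qquad\text{whenever }\delta\le\tfrac12 . \tag{18}$$

Let $\varepsilon=\min(1/2,c/(2C))$. If $\delta\le\varepsilon\alpha$, use (18) and $a\ge n/4$. Otherwise use (16). In both cases, $\Omega\gtrsim\alpha(\delta+\alpha)/(an)=\Phi/\alpha$. □

### 2.5 The Threshold for DBM ≈ EXP

When $n$ is large, each observation carries little information about $\gamma_t$, and the correction computed in [6] becomes small. One might expect EXP to become exact in this limit. On arbitrary sequences, this happens precisely when $\alpha$ is at most the prior probability of the rarer outcome.

**Corollary 1.** *We have $\sup_{t,x}|P_t-p|=\lambda-p$. If $\alpha>\alpha_c$, then*

$$\big|\mathcal E_{\rm EXP}-(\alpha-p)\big|\le\frac{\alpha q}{1+n(1-\alpha)} . \tag{19}$$

*For fixed $\alpha$ and $p$, it follows that $\mathcal E_{\rm EXP}\to(\alpha-p)_+$ as $n\to\infty$. When $\alpha\le p$, the error has exact order $n^{-2}$.*

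*Proof.* By Lemmas 1 and 2, $|P_t-p|\le qE\,U_{R^*}=\lambda-p$, and the sequence of ones attains this bound in the limit. Summing the geometric series in (3) gives $\sup|\hat P_t-p|=\alpha q/(1+n(1-\alpha))$, which is also attained in the limit on that sequence. The triangle inequality proves (19). As $n\to\infty$, the threshold $\alpha_c$ decreases to $p$. Apply (19) if $\alpha>p$, and Theorem 1 if $\alpha\le p$. □

The threshold is caused by sequences that the model itself regards as unlikely.

**Corollary 2.** *If the data are generated by DBM, then for every $t$,*

$$E|P_t-\hat P_t|\le\frac{4\alpha^2}{(1-\alpha)^3n^2}.$$

*Proof.* Given the past, the last term of (12) has mean absolute value $2\alpha|D_t|$. By (9), $|D_t|\le E[U_{R_t}^2\mid x_{1:t-1}]$. Unconditionally, $\Pr(R_t\ge r)\le\alpha^r$, so $E\,U_{R_t}^2\le E R_t^2/n^2\le2\alpha/((1-\alpha)^2n^2)$. Iterating (12) contributes a further factor of at most $1/(1-\alpha)$. □

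### 2.6 Extension to $m$-ary Data

Let $m\ge3$ and $p_0=\mathrm{Dir}(a_1,\dots,a_m)$, with $1\le a_1\le\dots\le a_m$. Put $a=a_1$, $n=\sum_ka_k$ and $b=n-a$, and define $p,\delta,\alpha_c,\kappa,G$ as before.

Each $x_t$ is now a coordinate vector $e_i$. The vector $P_t=E[\gamma_t\mid x_{1:t-1}]$ is conditioned on the full history, whereas the corresponding corollary of [6] conditions each coordinate on its own indicator sequence. EXP is (3) with the prior mean vector $P_1$ in place of $p$. Linear filters are arbitrary affine functions of the past observation vectors. We measure errors in the total variation norm $\|v\|=\frac12\sum_k|v_k|$.

**Theorem 2.** *With constants independent of $m$,*

$$\mathcal E_{\rm LIN}\asymp\mathcal E_{\rm EXP}\asymp\frac{\alpha^2}{an}+\Big(\alpha-\frac a{n-1}\Big)_+ .$$

*Proof.* Since $\delta\ge1/3$, the right side is $\asymp\Phi$.

*Upper bound.* For words with category counts $k_i$ and $k_i'$, the left side of (6) becomes $\prod_iF_{a_i}(k_i,k_i')/F_n(r,r')$. Using $F_{a_i}\le F_a$ and applying (7) repeatedly proves (6) again. On a constant run of category 1, the posterior of $\omega$ is that of the binary model with parameters $(a,b)$. Lemmas 1 and 3 therefore hold unchanged. In particular, $E\,U_R^2\lesssim\alpha/n^2+\kappa$ for any data.

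Let $\theta$ be the mean of $\gamma_t$ given the past and $R$, so that $\|\theta-P_1\|\le U_R$. Conditionally on the past, Dirichlet moments give

$$E[\gamma_t^{(i)}\gamma_t\mid R]=\theta^{(i)}\,\frac{(n+R)\theta+e_i}{n+R+1}.$$

When $x_t=e_i$, Bayes' rule reads $P_{t+1}=(1-\alpha)P_1+\alpha E[\gamma_t^{(i)}\gamma_t]/P_t^{(i)}$. Hence

$$P_{t+1}-\hat P_{t+1}=\alpha(1-G)(P_t-\hat P_t)+\frac{\alpha D_{t,i}}{P_t^{(i)}},$$

where

$$D_{t,i}=(1-G)\,\mathrm{cov}(\theta^{(i)},\theta)-E\Big[\frac{R\,\theta^{(i)}(e_i-\theta)}{(n+1)(n+R+1)}\Big].$$

Each coordinate of $\theta-P_1$ has absolute value at most $U_R$. The covariance thus has norm at most $E\,U_R^2+(E\,U_R)^2$, and so $\|D_{t,i}\|\le3E\,U_R^2$.

If $\alpha\le\min(3/4,4p)$, then $P_t^{(i)}\ge p/4$, and the recursion gives $\mathcal E_{\rm EXP}\lesssim(\alpha/p)(\alpha/n^2+\kappa)\lesssim\Phi$. Otherwise $\mathcal E_{\rm EXP}\le\alpha\lesssim\Phi$, as in Case 2 of section 2.3.

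*Lower bound.* Under the prior, $\gamma^{(1)}\sim\mathrm{Beta}(a,b)$ is independent of the vector $(\gamma^{(k)}/(1-\gamma^{(1)}))_{k\ge2}$. The indicators $x_s^{(1)}$ therefore follow the binary DBM, and for $s<t$ and $k\ge2$,

$$E\big[x_s^{(k)}\mid x^{(1)}_{1:t-1}\big]=\big(1-x_s^{(1)}\big)\,a_k/b .$$

Taking conditional expectation given $x^{(1)}_{1:t-1}$ thus turns the first coordinate of any linear filter into a binary linear filter. It turns $P_t^{(1)}$ into the binary DBM prediction, and it cannot increase the largest absolute error. By Theorem 1, the error in the first coordinate alone is $\gtrsim\Phi$. □

## 3 Case Study: Flat Priors

The simulations and behavioral fits in [6] use flat priors. For these, $a=1$, $n=m$ and $\alpha_c=1/(m-1)$.

**Two alternatives.** Here $\alpha_c=1$, so the threshold is never crossed. Theorem 1 gives $\mathcal E_{\rm LIN}\asymp\mathcal E_{\rm EXP}\asymp\alpha^3$ on the whole interval $0<\alpha<1$.

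**Three or more alternatives.** Theorem 2 gives the order $\alpha^2/m+(\alpha-\frac1{m-1})_+$. In [6], a bound on the first-order coefficient was taken to indicate that the approximation is equally good for all $m$. In the worst case this is not so: the cubic rate is lost, and a threshold appears that falls to zero as $m$ grows.

**Visual search.** The task analyzed in [6] has $m=3$, so $\alpha_c=1/2$. Take $\alpha=3/4$, the middle of the range reported there for human subjects. If the target keeps appearing at one location, DBM's probability for that location tends to $3/4$ by Lemma 2. EXP's probability tends to $13/21$, leaving a gap of $11/84\approx0.13$. By (13), (15) and the reduction in section 2.6, every linear filter has worst-case error at least $11/192\approx0.057$ in that probability.

## 4 Discussion

We have determined the order of the worst-case error of EXP for every $\alpha\in(0,1)$, every number of outcomes, and every Dirichlet prior with parameters at least one. The result supports the tuning proposed in [6]: throughout this range, it is within an absolute factor of the best linear filter. It also shows that uninformative observations do not by themselves make Bayesian prediction linear. Above $\alpha_c$, enough repetitions of the rarest outcome bring DBM's prediction to $\alpha$, however concentrated the prior.

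This suggests a way to separate the two models experimentally. Above the threshold, a binary DBM observer who sees a long run of the rarer outcome and then a single exception returns to the prior in one step. EXP instead retains a fraction $\alpha n/(n+1)$ of the bias it had accumulated. Corollary 2 indicates that, for concentrated priors, sequences sampled from the model will rarely expose this difference, so they would have to be designed.

The analysis has three limitations. First, the absolute constants in Theorems 1 and 2 have not been optimized, so these theorems give orders of magnitude rather than tight numerical bounds. Second, we do not claim that the average-case bound in Corollary 2 is sharp. Third, inequality (7) can fail when $a<1$, so priors with unbounded density, such as the Jeffreys prior, need a different comparison. Finding their worst-case error is a natural next problem.

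## References

[1] A. J. Yu and J. D. Cohen. Sequential effects: Superstition or rational behavior? *Advances in Neural Information Processing Systems* 21, 2008.

[2] R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

[3] P. Fearnhead and Z. Liu. On-line inference for multiple changepoint problems. *Journal of the Royal Statistical Society B* 69:589–605, 2007.

[4] R. C. Wilson, M. R. Nassar and J. I. Gold. A mixture of delta-rules approximation to Bayesian inference in change-point problems. *PLoS Computational Biology* 9:e1003150, 2013.

[5] V. Liakoni, A. Modirshanechi, W. Gerstner and J. Brea. Learning in volatile environments with the Bayes Factor Surprise. arXiv:1907.02936, 2019.

[6] C. K. Ryali, G. Reddy and A. J. Yu. Demystifying excessively volatile human learning: A Bayesian persistent prior and a neural approximation. *Advances in Neural Information Processing Systems* 31, 2018.

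[7] N. W. Barendregt, K. Josić and Z. P. Kilpatrick. Analyzing dynamic decision-making models using Chapman-Kolmogorov equations. arXiv:1903.10131, 2019.

[8] Q. Wen, S. Liu, Z. Zhou, X. Zeng and N. Su. How wrong can a good predictor be? Diverging updates with vanishing predictive KL. arXiv:2609.11132, 2026.

[9] R. Holley. Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36:227–231, 1974.

[10] H.-O. Georgii, O. Häggström and C. Maes. The random geometry of equilibrium phases. In *Phase Transitions and Critical Phenomena*, vol. 18. Academic Press, 2001.

[11] J. F. C. Kingman. A simple model for the balance between selection and mutation. *Journal of Applied Probability* 15:1–12, 1978.

[12] S. Dereich and P. Mörters. Emergence of condensation in Kingman's model of selection and mutation. arXiv:1207.6203, 2012.
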